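# Implicit Multi-Task Learning by Decentralized Gradient Descent in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents with $n$ linear measurements each. Every agent has its own regression vector in $\mathbb R^d$, and these vectors share an unknown support of size $s$. The agents run decentralized gradient descent (DGD), a consensus algorithm, on an unpenalized diagonal linear network. We prove that with small initialization, lazy mixing and early stopping, DGD learns the support jointly and the coefficients separately. On a network with constant spectral gap and at bounded signal-to-noise ratio, it attains the minimax error $\sigma^2s/n$ with $\tilde O(s)$ samples per agent and polylogarithmically many agents. This includes instances on which every consensus estimator and every purely local estimator has constant error. With more agents, DGD adapts to the heterogeneity of each feature and attains the minimax rate of the entire heterogeneity profile, up to a remainder that vanishes as the network grows. We also identify the mechanism: each feature grows at a rate given by the top eigenvalue of a Schrödinger operator on the communication graph.

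## 1 Introduction

Gradient descent (GD) on an overparameterized model can select a structured solution without a penalty. The standard example is the diagonal linear network $w=u\odot u-v\odot v$, for which small initialization and early stopping give optimal sparse estimators [17, 20, 24].

Wu and Sun [21] asked whether decentralized algorithms induce an implicit regularization, and of what type. They showed that DGD inherits the sparsity bias of GD when all agents observe the same model and the mixing matrix is close to exact averaging. Their analysis controls the network as a perturbation of the centralized dynamics. It leaves open whether the network contributes a regularization of its own.

We show that it does, and that this regularization solves a problem which GD on the pooled data cannot solve. Agent $i\in[m]$ observes
$$y_i=X_iw^{\star,i}+\xi_i,\qquad X_i\in\mathbb R^{n\times d}. \tag{1}$$
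The vectors $w^{\star,i}$ are supported on a common unknown set $S$ of size $s$. Their values and signs are arbitrary, and their average may be zero. The local losses are those of [21]:
$$f_i(u,v)=\frac1n\|X_i(u\odot u-v\odot v)-y_i\|_2^2. \tag{2}$$
When $s\ll n\ll s\log(d/s)$, an agent has enough data to fit its coefficients but too little to find the support. It must therefore communicate without being forced into agreement. DGD averages every parameter at every step, and yet it achieves both. Our contributions are as follows.

- **Statistical guarantee.** The local iterates estimate the agents' own vectors at the rate available if $S$ were known. No lower bound on the nonzero coefficients is needed. Under a separation condition, every agent approaches its least squares estimator on $S$, which is its true vector when there is no noise.
- **Adaptation to heterogeneity.** Let $V_j$ be the variance of coefficient $j$ across agents. On larger networks the leading error term is $\sum_j\min\{V_j,\sigma^2/n\}$, and we prove a matching lower bound. The tuning uses neither $s$ nor the $V_j$.
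- **The implicit regularization.** We derive a growth law for the relevant features. Gossip adds to the centralized growth rate a nonnegative term that measures how much the agents' gradients differ. This term selects features jointly and then frees their coefficients from consensus.
- **Technical analysis.** The iterates need not be near any centralized trajectory. We instead use the growth law, a maximum principle over agents, and a stability estimate in which perturbations are amplified by only $\alpha^{-o(1)}$, where $\alpha$ is the initialization scale.

## 2 Related works

Three lines of work are closest to this paper.

- **Implicit regularization for sparse regression.** Early-stopped GD is analyzed in [17, 24]. The successive activation of coordinates on the time scale $\log(1/\alpha)$ is described in [1, 14], and our growth law is a network counterpart of that description. Li et al. [10] obtain implicit group sparsity from an architecture with one tied weight per group, using weight normalization for nonorthogonal designs. Lippl and Lindsey [12] derive the group Lasso penalty from parameter-norm minimization with a shared layer. We tie no weights and use no penalty.
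- **Multi-task regression with explicit regularization.** The group Lasso attains error of order $\sigma^2(s/n)(1+\log(d)/m)$ [13]. Distributed estimators for related sparse models appear in [15, 19], and estimators that exploit shared coefficients appear in [4, 6, 11]. These methods are designed for the task structure. The rate $\sigma^2s/n$ is thus known, and our contribution is that DGD attains it while also adapting feature by feature.
- **Implicit regularization of distributed optimization.** DGD is classically viewed as descent on a consensus-penalized objective [7, 23], and we use this view. Zhu et al. [25] relate decentralized SGD to sharpness-aware minimization. Recent work studies feature propagation in decentralized convolutional networks [9] and personalization arising from graph symmetries [22]. The closest result in spirit is by Collins et al. [3]: with population gradients and multiple local steps, FedAvg learns a shared subspace of known dimension, after which clients fine-tune. We give finite-sample minimax rates for the DGD iterates themselves, with no fine-tuning.

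Top eigenvalues also govern the growth of populations that migrate between patches [2], including in slowly varying environments [8]. We borrow this viewpoint. In our setting the environment is generated by the learning dynamics.

## 3 Preliminaries

### 3.1 Notations

Let $N=mn$ and $\vartheta=\log(md)$, with $d\ge3$ and $s\geq1$. An array $z=(z_{ij})$ has a row $z^i$ for each agent and a column $z_j\in\mathbb R^m$ for each feature. For $x,x'\in\mathbb R^m$ we write
$$\langle x,x'\rangle=\frac1m\sum_ix_ix_i',\qquad |x|^2=\langle x,x\rangle,\qquad \bar x=\langle x,\mathbf 1\rangle,\qquad \tilde x=x-\bar x\mathbf 1.$$
Products, quotients, and positive and negative parts are entrywise. For arrays, $\|z\|^2=\sum_j|z_j|^2=\frac1m\sum_i\|z^i\|_2^2$, with the corresponding inner product. The largest absolute entry is $\|z\|_\infty$.

Thus $\|w-w^\star\|^2$ is the average squared error of the agents on their own models. The heterogeneity of feature $j$ is $V_j=|\tilde w_j^\star|^2$.

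### 3.2 Method and Assumptions

**Assumption 1.** The entries of the $X_i$ are $\mathcal N(0,1)$ and those of the $\xi_i$ are $\mathcal N(0,\sigma_0^2)$, all independent. A number $\sigma>0$ with $\sigma\ge\sigma_0$ is given. We set $B^2=\sigma^2+\max_i\|w^{\star,i}\|_2^2$.

**Assumption 2.** The matrix $P$ is symmetric, nonnegative, stochastic and irreducible, and is supported on the communication graph. We set $L=I-P$ and $\mu=\min\{1,\lambda_2(L)\}$, where $\lambda_2(L)$ is the second smallest eigenvalue.

We use the DGD iteration of [21] with step size $\eta=h/4$. Let $w^t=(u^t)^2-(v^t)^2$ and $g^{t,i}=X_i^\top(y_i-X_iw^{t,i})/n$. Column by column, the iteration is
$$u_j^{t+1}=W\big((1+hg_j^t)u_j^t\big),\qquad v_j^{t+1}=W\big((1-hg_j^t)v_j^t\big),\qquad u_j^0=v_j^0=\alpha\mathbf 1. \tag{3}$$
For an absolute constant $C_1$ and a large parameter $\ell$, we take
$$\begin{gathered}
\lambda=C_1\sigma\sqrt{\frac{\vartheta}{N}},\qquad \kappa=\frac\sigma\mu\sqrt{\frac m{n\vartheta}},\qquad W=I-h\kappa L,\\
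\alpha=\sqrt\sigma\,e^{-\ell},\qquad 0<h\le\frac1{\sigma\ell^2},\qquad T=\Big\lceil\frac{\ell}{h\lambda}\Big\rceil .
\end{gathered} \tag{4}$$
So $W$ is a lazy version of $P$, and $\kappa\mu\lambda=C_1\sigma^2/n$.

**Definition 1.** The *growth rate* of $f\in\mathbb R^m$ is
$$\Lambda(f)=\lambda_{\max}(\operatorname{diag}f-\kappa L)=\max_{|\phi|=1}\big\{\langle f,\phi^2\rangle-\kappa\langle\phi,L\phi\rangle\big\}.$$
We also write $\Gamma(f)=\Lambda(f)+\Lambda(-f)$.

## 4 Main Result

Let $\hat w^i$ be the least squares estimator that agent $i$ would compute from its own data if it knew $S$.

**Theorem 1.** *There are absolute constants $C_0,C_1,C$ with the following property. Fix $\varepsilon\in(0,1]$ and put $\chi=s^\varepsilon\log(es)$. Suppose that Assumptions 1 and 2 hold and that*
$$n\ge C_0\Big(\frac s\mu+\frac{s+\log m}{\varepsilon}\Big),\qquad m\ge C_0\,\chi\,\frac{B^2}{\sigma^2}\,\vartheta^2. \tag{5}$$
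*Run (3) with the tuning (4) and any $\ell\ge N^{C_0}$. With probability at least $1-1/m$, the following statements hold.*

*(a) The iterates satisfy*
$$\frac1T\sum_{t<T}\|w^t-w^\star\|^2\le C\Big(\frac{\sigma^2s}{\mu n}+\sigma B\sqrt{\frac{s\vartheta}N}\Big).$$

*(b) If also $m\ge C_0\chi(B/\sigma)^2n\vartheta$, then*
$$\frac1T\sum_{t<T}\|w^t-w^\star\|^2\le C\Big(\frac1\mu\sum_{j\in S}\min\Big\{V_j,\frac{\sigma^2}n\Big\}+\sigma B\sqrt{\frac{s\vartheta}N}\Big).$$

*(c) Let $\beta=\min_{j\in S}\min\{|(w_j^\star)_+|,|(w_j^\star)_-|\}$ and $w_{\max}=\max_j|w^\star_j|$. If*
$$\beta^2\ge C_0\log(es)\Big(\frac{\sigma^2}{\mu n}+\sigma w_{\max}\sqrt{\frac\vartheta N}\Big),$$
*then $\max_i\|w^{t,i}-\hat w^i\|_2\le\sigma\ell^{-1/200}$ for every $t\in[T/2,T]$.*

By convexity, the bounds in (a) and (b) also hold for the time-averaged iterate. Multiplied by ten, they hold at 90% of the stopping times $t<T$. The next theorem describes the trajectory.

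**Theorem 2.** *Under (5), on the same event, the following statements hold for $t\le T$.*

*(i) For $j\in S$,*
$$\Big|\log\frac{|u_j^t|}\alpha-h\sum_{r<t}\Lambda(g_j^r)\Big|\le\ell^{0.95},\qquad \Big|\log\frac{|v_j^t|}\alpha-h\sum_{r<t}\Lambda(-g_j^r)\Big|\le\ell^{0.95}.$$

*(ii) For $j\notin S$, both $|u_j^t|$ and $|v_j^t|$ are at most $\sqrt\sigma e^{-\ell/2}$.*

*(iii) At all but a fraction $\ell^{-1/40}$ of the times, every feature with $\min\{|u_j^t|,|v_j^t|\}\ge\sqrt\sigma\,\ell^{-1/40}$ has $|g_j^t|\le\sigma\ell^{-1/40}$.*

*(iv) The parameters satisfy $\sum_j(|\tilde u_j^t|^2+|\tilde v_j^t|^2)\le5(B^2/\sigma)\sqrt{n\vartheta/m}$.*

- *Mechanism.* Under centralized gradient flow, $u_j$ and $v_j$ grow at the opposite rates $\pm\bar g_j$, so their product is conserved. Under DGD the product grows at rate $\Gamma(g_j)$. For small gradients and constant $\mu$, Lemma 1 gives $\Gamma(g_j)\asymp|\tilde g_j|^2/\kappa$. DGD therefore accumulates squared local correlations, the statistic behind the group Lasso. Once both factors are active, (iii) shows that the gradient in that feature nearly vanishes at every agent.
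- *Consensus.* By (iv), the disagreement between parameters tends to zero as $m/(n\vartheta)$ grows with $B$ and $\sigma$ fixed. The predictors can still differ by a constant. Indeed $w_j=(u_j+v_j)(u_j-v_j)$, and a large first factor magnifies small differences in the second.
- *Dependence on network connectivity.* On any connected graph, $\lceil2/\mu\rceil$ gossip rounds per step implement $((I+P)/2)^{\lceil2/\mu\rceil}$ in place of $P$. This matrix has gap at least $1/2$, which removes $\mu$ from the statistical conditions.
- *Computational complexity.* With $\ell=N^{C_0}$ and $h=1/(\sigma\ell^2)$, the number of iterations is polynomial in $N$. We have not optimized the exponent.

Taking $\varepsilon=1/\log(es)$ gives the following case.

**Corollary 1.** *Suppose that $\mu\ge1/2$, $B\le2\sigma$, and*
$$C(s+\log m)\log(es)\le n\le s\vartheta,\qquad m\ge C\vartheta^2\log(es).$$
*Then the time-averaged iterate has error $O(\sigma^2s/n)$ with probability at least $1-1/m$.*

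For fixed $\varepsilon$, the local sample size can be reduced to $O(s+\log m)$ at the price of a factor $s^\varepsilon$ in the number of agents.

## 5 Optimality and the Role of Gossip

**Proposition 1.** *Let $\sigma_0=\sigma$ and $s\le n$.*

*(i) Fix $S$ and numbers $\omega_j\ge0$. Over the models with $V_j\le\omega_j$ and $B^2\le2\sigma^2$, every estimator has worst-case expected error at least $c\sum_{j\in S}\min\{\omega_j,\sigma^2/n\}$, where $c>0$ is absolute. This holds even if the estimator knows $S$ and sees all the data.*

*(ii) Draw $S$ uniformly, and draw the entries $w^\star_{ij}$, $j\in S$, independently and uniformly from $\{\pm\sigma/\sqrt s\}$. Suppose that $n+2\le\frac s2\log\frac d{4s}$. Every estimator that assigns one vector to all agents has expected error at least $\sigma^2(1-1/m)$. Every estimator in which each agent uses only its own data has expected error at least $\sigma^2/32$.*

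Part (i) shows that the rate in Corollary 1 is minimax. For constant $\mu$, so is the leading term of Theorem 1(b), for every heterogeneity profile. For example, suppose that only $k\ge1$ coefficients vary across agents. Once $m\ge C(s+\chi)n(B/\sigma)^2\vartheta$ holds along with (5), DGD attains the optimal rate $\sigma^2k/n$ without knowing which coefficients they are.

Part (ii) concerns the two extreme mixing matrices. Both $W=I$ and $W=\mathbf 1\mathbf 1^\top/m$ give error of order $\sigma^2$, whatever the tuning. Under the conditions of Corollary 1, the matrix in (4) gives error $O(\sigma^2s/n)$ on the same instances.

## 6 Conclusion

On diagonal linear networks, gossip has its own implicit regularization, and it is strong enough to give minimax multi-task rates. Our proof needs Gaussian designs, lazy mixing, a small step size, and an initialization with $\log(1/\alpha)$ polynomial in $N$. The remainder in Theorem 1 is not optimal for identical agents, so the theorem does not replace the bound of [21] in that case. Relaxing these conditions and extending the mechanism to shared subspaces remain open.

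# A Appendix

Sections A.1 and A.2 contain conventions and basic lemmas. Section A.3 analyzes DGD restricted to $S$. Section A.4 shows that the full iteration follows the restricted one, and Section A.5 completes the proofs.

## A.1 Full Notations

Dividing $y,w,\kappa,\lambda$ by $\sigma$, dividing $u,v$ by $\sqrt\sigma$, and multiplying $h$ by $\sigma$ preserves (3). We therefore assume $\sigma=1$.

In this appendix, $C$ denotes absolute constants independent of $C_0$ and $C_1$. We choose $C_1$ large first and $C_0$ large afterwards. The letter $K$ denotes a bound of the form $N^C$, which may change from line to line. By (5), the quantities $s,\vartheta,B,\mu^{-1},\kappa^{\pm1},\lambda^{\pm1}$ are at most $K$. Since $\ell\ge N^{C_0}$, each term $K\ell^{-c}$ below is smaller than any fixed inverse power of $N$ that we need.

We write $\int_t^{t'}F=h\sum_{t\le r<t'}F^r$ and $\operatorname{avg}F=(hT)^{-1}\int_0^TF$. The *duration* of a set of times is $h$ times its cardinality. We have $\ell/\lambda\le hT\le2\ell/\lambda\le K\ell$. The matrix $W$ is nonnegative, with spectrum in $[1/2,1]$. Finally, put
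$$\tau=\ell^{-1/36},\qquad A_i=\frac{X_{i,S}^\top X_{i,S}}n,\qquad \zeta^i=\frac{X_{i,S}^\top\xi_i}n.$$
The operator $A$ applies $A_i$ to row $i$ of an array. In particular, $\hat w=w^\star+A^{-1}\zeta$ on $S$.

## A.2 Preliminary Lemmas

**Lemma 1.** *The function $\Lambda$ is 1-Lipschitz for $\|\cdot\|_\infty$, with $\Lambda(0)=0$ and $\Lambda(f)\ge\bar f$. In particular $\Gamma\ge0$. Moreover:*

*(a) For all $f,x\in\mathbb R^m$,*
$$\langle f,x\rangle\le\tfrac12(8\kappa+|x|)\Gamma(f)+\tfrac12\bar x\big(\Lambda(f)-\Lambda(-f)\big)+\tfrac18|x|^2.$$
*Consequently $|\tilde f|^2\le(8\kappa+|\tilde f|)\Gamma(f)$.*

*(b) If $\|f\|_\infty\le\kappa\mu/4$, then $\Lambda(f)\le\bar f+2|\tilde f|^2/(\kappa\mu)$.*

*(c) If $\|f\|_\infty\le K$, then $|W((1+hf)x)|\le e^{h\Lambda(f)+Kh^2}|x|$.*

*Proof.* The opening claims follow from the variational formula, using $\phi=\mathbf 1$ for the lower bound.

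(a) Put $R=8\kappa+|x|$ and $\phi_\pm=(\sqrt R\,\mathbf 1\pm x/\sqrt R)/2$. Then $\phi_+^2-\phi_-^2=x$ and $|\phi_+|^2+|\phi_-|^2\le R$. Since $L\preceq2I$, we also have $\kappa\sum_\pm\langle\phi_\pm,L\phi_\pm\rangle\le|x|^2/8$. Now add the two inequalities
$$\langle\pm f,\phi_\pm^2\rangle\le\Lambda(\pm f)|\phi_\pm|^2+\kappa\langle\phi_\pm,L\phi_\pm\rangle.$$
The consequence is the case $x=\tilde f$.

(b) For $|\phi|=1$,
$$\langle f,\phi^2\rangle=\bar f+2\bar\phi\langle\tilde f,\tilde\phi\rangle+\langle\tilde f,\tilde\phi^2\rangle\le\bar f+2|\tilde f||\tilde\phi|+\tfrac12\kappa\mu|\tilde\phi|^2.$$
Subtract $\kappa\langle\phi,L\phi\rangle\ge\kappa\mu|\tilde\phi|^2$ and maximize over $|\tilde\phi|$.

(c) The matrix $I+h(\operatorname{diag}f-\kappa L)$ is positive semidefinite, so its norm is $1+h\Lambda(f)$. It differs from $W\operatorname{diag}(1+hf)$ by $h^2\kappa L\operatorname{diag}f$. ∎

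**Lemma 2.** *Let $\delta=C\sqrt{(s+\log m)/n}\le1/4$. There is an event of probability at least $1-1/(2m)$, determined by $(X_{i,S},\xi_i)_i$, on which for all $i\in[m]$ and $j\in S$,*
$$\begin{gathered}\|A_i-I\|_{\rm op}\le\delta,\qquad\|\xi_i\|_2^2\le4n,\qquad\|\hat w^i\|_2\le2B,\\
|\zeta_j|^2+|\hat w_j-w_j^\star|^2\le C/n,\qquad\Lambda(\pm\zeta_j)\le\lambda.\end{gathered}$$

*Proof.* With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$ [18]. A union bound gives the first claim, and a chi-square bound gives the second.

Condition on designs satisfying the first claim. The rows of $\zeta$ are then independent centered Gaussian vectors with covariance at most $2I/n$, and the same is true of $A^{-1}\zeta$. Since $m\ge C_0\vartheta$, Gaussian and chi-square bounds give the third and fourth claims. They also give $|\bar\zeta_j|\le C\sqrt{\vartheta/N}$ and $\|\zeta_j\|_\infty\le C\sqrt{\vartheta/n}\le\kappa\mu/4$. Lemma 1(b) yields $\Lambda(\pm\zeta_j)\le C\lambda/C_1\le\lambda$. ∎

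We work on this event from now on.

## A.3 Restricted Case

In this section $z=(u,v)$ denotes the iteration (3) run on the columns in $S$ only. Writing $e=w^\star-w$, we have
$$g=A(\hat w-w)=Ae+\zeta.$$
Let $\dot z^t=(z^{t+1}-z^t)/h$ and $M=\kappa LW^{-1}$, so that $\kappa L\preceq M\preceq2\kappa L$. The matrices $W$, $L$ and $M$ act column by column. Define
$$F(z)=\tfrac14\langle w-\hat w,A(w-\hat w)\rangle,\qquad\mathcal E(z)=F(z)+\tfrac12\langle z,Mz\rangle.$$

**Lemma 3.** *Up to time $T$, the energy $\mathcal E$ is nonincreasing and at most $2B^2$. Moreover,*
$$\|w\|\le6B,\quad\|g\|_\infty\le K,\quad\int_0^T\|\dot z\|^2\le K,\quad\|z\|_\infty\le K\ell^{1/3},\quad\sum_{t<T}\|g^{t+1}-g^t\|_\infty\le K\ell^{5/6}.$$

*Proof.* We have $\nabla F=(-gu,gv)$ and $W=(I+hM)^{-1}$. Hence (3) is a proximal gradient step for $\mathcal E$. It decreases $\mathcal E$ by at least $h\|\dot z^t\|^2/2$, provided that $\|\nabla^2F\|_{\rm op}\le1/h$ on the segment from $z^t$ to $z^{t+1}$.

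Initially $\mathcal E\le2B^2$. Suppose that the decrease holds before time $t$. Then $F(z^t)\le2B^2$, which gives the bounds on $w^t$ and $g^t$. Cauchy–Schwarz gives $\|z^t-z^0\|^2\le ht\int_0^t\|\dot z\|^2\le K\ell$, and $\|z^{t+1}\|\le2\|z^t\|$. The Hessian on the segment therefore has norm at most $K\ell\le1/h$. This closes the induction. All entries of $z$ stay positive, and
$$\kappa\mu\sum_j(|\tilde u_j|^2+|\tilde v_j|^2)\le4B^2. \tag{6}$$

To improve the bound on $z$, fix $j$ and put $a=u_j+v_j$ and $b=u_j-v_j$. Then
$$\bar a^{t+1}=\bar a^t+h\langle g_j^t,b^t\rangle,\qquad g_j^ta^t=\dot b^t+Mb^{t+1}.$$
By (6), $\|\tilde a\|_\infty\le K$ and $|g_ja|\le|\dot b|+K$. If $\bar a\ge2\|\tilde a\|_\infty$, the identity $g_jb=(g_ja)w_j/a^2$ gives
$$\bar a^2|\langle g_j,b\rangle|\le K(1+|\dot b|).$$
Otherwise $a$ and $b$ are bounded by $K$, and the same inequality holds. Since $\bar a^{t+1}\le2\bar a^t$, one step increases $\bar a^3$ by at most $hK(1+|\dot b|)$. Summing gives $\bar a^3\le K\ell$, so $\|z\|_\infty\le K\ell^{1/3}$.

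Finally, the total variation of $g$ is at most $K\ell^{1/3}\int_0^T\|\dot z\|\le K\ell^{5/6}$. ∎

Expanding (3) now gives, entrywise,
$$g_ju_j-\kappa Lu_j=\dot u_j+O(K/\ell),\qquad-g_jv_j-\kappa Lv_j=\dot v_j+O(K/\ell). \tag{7}$$
Define the *clocks* $c_j^\pm(t)=\int_0^t\Lambda(\pm g_j)$.

**Lemma 4 (growth law).** *For $t\le T$ and $j\in S$,*
$$\log|u_j^t|=-\ell+c_j^+(t)+O(K\ell^{11/12}),\qquad\log|v_j^t|=-\ell+c_j^-(t)+O(K\ell^{11/12}).$$

*Proof.* We treat $u_j$ and drop the index $j$. The upper bound follows from Lemma 1(c).

For the lower bound, we first show that
$$\log(\max_iu_i^t/\min_iu_i^t)\le K. \tag{8}$$
Let $r=\lceil\log(2m)/(h\kappa\mu)\rceil$. Then $hr\le K$, and all entries of $W^r$ lie in $[1/(2m),3/(2m)]$. For $t\ge r$, positivity gives
$$e^{-K}W^ru^{t-r}\le u^t\le e^KW^ru^{t-r},$$
which implies (8). For $t<r$, compare with the constant vector $u^0$ instead.

Split the times before $t$ into at most $K\ell^{11/12}$ blocks, each of duration at most $\ell^{1/12}$. On a block, let $f$ be the initial value of $g$. By Perron–Frobenius, $\operatorname{diag}f-\kappa L$ has a nonnegative top eigenvector $\phi$, which we normalize by $\bar\phi=1$. Since $W\phi=(1+h\Lambda(f)-hf)\phi$, every step $k$ of the block satisfies
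$$\log\frac{\langle\phi,u^{k+1}\rangle}{\langle\phi,u^k\rangle}\ge h\Lambda(f)-h\|g^k-f\|_\infty-Kh^2\ge h\Lambda(g^k)-2h\|g^k-f\|_\infty-Kh^2.$$
By (8), $\log\langle\phi,u\rangle$ is within $K$ of $\log|u|$ at both ends of the block. When we sum over blocks, the endpoints cost $K\ell^{11/12}$. By Lemma 3, the variation of $g$ costs $K\ell^{1/12}\ell^{5/6}=K\ell^{11/12}$. The remaining error is $Kh^2T\le K$. ∎

Let
$$D(t)=\{j\in S:\min(|u_j^t|,|v_j^t|)\ge\tau\}.$$
Let $t_j$ be the first time $t\le T$ at which $j\in D(t)$, with $t_j=\infty$ if there is none. Note that $\ell^{11/12}=\tau^3\ell$.

By Lemmas 3 and 4, each clock is at most $\ell+K\tau^3\ell$. The sum $c_j^++c_j^-=\int\Gamma(g_j)$ is nonnegative and nondecreasing. At time $t_j$ it is at least $2\ell-K\tau^3\ell$. Hence
$$|c_j^\pm(t)|\le2\ell\quad(t\le T),\qquad|c_j^\pm(t)-\ell|\le K\tau^3\ell\quad(t_j\le t\le T). \tag{9}$$

Call a time $t<T$ *regular* if $\|\dot z^t\|\le\tau^2$ and $|\tilde g_j^t|\le\tau$ for all $j$ with $t_j\le t$.

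**Lemma 5.** *The irregular times have duration at most $K\tau\ell$. At a regular time, every $j\in D(t)$ has $|g_j|\le K\tau$. Every $j\notin D(t)$ satisfies $|u_j|^2+|v_j|^2\le|w_j|+2\tau^2\le K$ and*
$$g_ju_j=\kappa Lu_j+O(K\tau),\qquad-g_jv_j=\kappa Lv_j+O(K\tau). \tag{10}$$

*Proof.* By (9) and Lemma 1(a), $\int_{t_j}^T|\tilde g_j|^2\le K\tau^3\ell$ whenever $t_j\le T$. Markov's inequality and Lemma 3 bound the irregular duration by $K\tau^{-4}+K\tau\ell\le K\tau\ell$.

Since $W$ preserves means, the mean of $\dot u_j$ equals $\bar g_j\bar u_j+\langle\tilde g_j,u_j\rangle$. Positivity gives $\bar u_j\ge|u_j|/\sqrt m$. At a regular time, it follows that $|\bar g_j|\le2\sqrt m\,\tau$ for $j\in D(t)$.

For $j\notin D(t)$, use $|u_j|^2-|v_j|^2=\bar w_j$ and (7). ∎

The inequalities that we integrate below have all their terms bounded by $K$. Irregular times therefore add at most $K\tau\ell$ to an integral and $K\tau$ to an average.

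The next lemma bounds the error of a feature by the speed of its clocks. For $\theta\in\mathbb R^m$, put
$$\Psi_j(\theta)=\tfrac12(8\kappa+3|\theta|+\bar\theta)\Lambda(g_j)+\tfrac12(8\kappa+3|\theta|-\bar\theta)\Lambda(-g_j).$$
The two weights are nonnegative and do not depend on time. Thus (9) gives
$$\operatorname{avg}\Psi_j(\theta)\le C\lambda(\kappa+|\theta|). \tag{11}$$

**Lemma 6.** *At a regular time, for every $j\in S$ and $|\theta|\le K$,*
$$\langle g_j,\theta-w_j\rangle\le\Psi_j(\theta)+\tfrac18|\theta-w_j|^2+K\tau.$$

*Proof.* If $j\in D(t)$, all terms containing $g_j$ are $O(K\tau)$. Suppose that $j\notin D(t)$, and drop the index. By (10),
$$\langle g,w\rangle=\kappa\langle u,Lu\rangle+\kappa\langle v,Lv\rangle+O(K\tau). \tag{12}$$
If $|\theta-w|\ge|\theta|$, use $\langle g,w\rangle\ge-K\tau$ and apply Lemma 1(a) with $x=\theta$.

Otherwise $|w|\le2|\theta|$. Testing Definition 1 on $u$ and $v$, and using (10), gives
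$$-K\tau\le|u|^2\Lambda(g)+|v|^2\Lambda(-g)\le|\theta|\Gamma(g)+\tfrac12\bar w\big(\Lambda(g)-\Lambda(-g)\big)+K\tau.$$
Add this inequality to Lemma 1(a) with $x=\theta-w$. ∎

The energy controls only an average over agents. To control the irrelevant features later, we need a bound for every agent.

**Lemma 7 (maximum principle).** *At a regular time, $\|w^i\|_2+\|e^i\|_2+\|g^i\|_2\le C\sqrt\chi B$ for every $i$.*

*Proof.* It suffices to bound $w^i$. Write $D=D(t)$ and $J=S\setminus D$. For $j\in J$, set $x_j=u_j$ if $|v_j|<\tau$, and $x_j=v_j$ otherwise. By (10),
$$|w_{ij}|=x_{ij}^2+O(K\tau),\qquad w_{ij}g_{ij}=\kappa x_{ij}(Lx_j)_i+O(K\tau). \tag{13}$$

Suppose that an agent $i$ and a set $I\subseteq J$ satisfy $\sum_{j\in I}w_{ij}g_{ij}\ge-K\tau$. By Lemma 5, the same holds for $I\cup D$. Substituting $g^i=A_i(\hat w^i-w^i)$ gives
$$(1-\delta)\|w^i_{I\cup D}\|_2^2\le\|w^i_{I\cup D}\|_2\big(3B+\delta\|w^i_{J\setminus I}\|_2\big)+K\tau.$$
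Hence
$$\|w^i_{I\cup D}\|_2^2\le C\big(B^2+\delta^2\|w^i_{J\setminus I}\|_2^2\big). \tag{14}$$

For $r\ge0$, define
$$\Phi_i(r)=\sum_{j\in J}(x_{ij}^2-r)_+,\qquad\Phi(r)=\max_i\Phi_i(r),\qquad G(r)=2\int_0^r\Phi(r')\,dr',$$
where the last expression is an ordinary integral. Let $i$ attain the maximum and put $I=\{j\in J:x_{ij}^2>r\}$. Convexity of $x\mapsto(x^2-r)_+$ gives
$$0\ge\sum_kP_{ik}\big(\Phi_k(r)-\Phi_i(r)\big)\ge-2\sum_{j\in I}x_{ij}(Lx_j)_i.$$
By (13), inequality (14) applies to this pair $(i,I)$.

For $r=0$ we have $I=J$. Cauchy–Schwarz then gives $\Phi(0)\le r_1:=C\sqrt sB$. In particular, $G(r_0)\le CB^2$ for $r_0=B/\sqrt s$.

For $0\le y\le r$ we have $y^2=2\int_0^r(y-r')_+dr'$, and so $\sum_{j\in J\setminus I}x_{ij}^4\le G(r)$. Also $r\Phi(r)\le\sum_{j\in I}x_{ij}^4$. Thus (14) yields
$$rG'(r)\le C\big(B^2+\delta^2G(r)\big).$$
Gronwall's inequality in the variable $\log r$ gives $G(r_1)\le CB^2s^{C\delta^2}\log(es)$. By (5), this is at most $C\chi B^2$.

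Every $x_{ij}^2$ is at most $r_1$. Therefore $\sum_{j\in J}x_{ij}^4\le G(r_1)$ for every agent. Finally, (14) with $I=\emptyset$ bounds $w_D^i$. ∎

**Proposition 2.** *Let $\bar E=\operatorname{avg}\|e\|^2$. The restricted iteration has the following properties.*

*(a) $\bar E\le C\lambda(s\kappa+\sqrt sB)\le1$.*

*(b) Under the condition of Theorem 1(b), $\bar E\le CC_1\mu^{-1}\sum_j\min\{V_j,1/n\}+C\lambda\sqrt sB$.*

*(c) Under the condition of Theorem 1(c), $\|w^t-\hat w\|\le K\tau^{1/4}$ for $T/2\le t\le T$.*

*Proof of (a).* We have $\langle g,\hat w-w\rangle\ge\frac34\|\hat w-w\|^2$. Lemma 6 with $\theta=\hat w_j$ therefore gives, for $t\le t'\le T$,
$$\frac58\int_t^{t'}\|\hat w-w\|^2\le\sum_j\int_t^{t'}\Psi_j(\hat w_j)+K\tau\ell. \tag{15}$$
Now use (11), $\sum_j|\hat w_j|\le2\sqrt sB$, and $\|\hat w-w^\star\|^2\le Cs/n\le Cs\kappa\lambda$. The resulting bound is at most $CC_1/C_0\le1$ by (5).

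*Proof of (b).* Let $H=\{j:V_j>1/n\}$ and $\mathcal R=\{j\in S\setminus H:t_j\le T\}$. We first bound the size of $\mathcal R$.

The additional hypothesis says that $\kappa\mu\ge\sqrt{C_0\chi}\,B$. Consider a regular time and $j\notin D(t)$, with $x_j$ as in Lemma 7. That lemma gives $\|g_j\|_\infty\le\kappa\mu/4$ and $\|x_j\|_\infty^2\le\kappa\mu/8$. Centering (10), we obtain
$$\kappa\mu|\tilde x_j|\le|\tilde g_j|\|x_j\|_\infty+\tfrac14\kappa\mu|\tilde x_j|+K\tau.$$
It follows that
$$|\tilde w_j|\le2\|x_j\|_\infty|\tilde x_j|+K\tau\le\tfrac12|\tilde g_j|+K\tau.$$

Put $o=(A-I)e$, so that $g_j=w_j^\star-w_j+o_j+\zeta_j$. If also $j\notin H$, centering this identity gives $|\tilde g_j|^2\le C(1/n+|o_j|^2)$. By Lemma 1(b),
$$\Gamma(g_j)\le\frac{C\lambda}{C_1}\big(1+n|o_j|^2\big).$$
For $j\in\mathcal R$, integrate up to $t_j$ and use (9):
$$2\ell-K\tau\ell\le\frac{C\ell}{C_1}\big(1+n\operatorname{avg}|o_j|^2\big).$$
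For large $C_1$, this forces $n\operatorname{avg}|o_j|^2\ge1$. Summing over $\mathcal R$ gives
$$\#\mathcal R/n\le\delta^2\bar E. \tag{16}$$

Next, at a regular time, we bound the summands in
$$\tfrac34\|e\|^2\le\langle Ae,e\rangle=\sum_j\langle g_j-\zeta_j,e_j\rangle.$$
For $j\notin H$, put $\Psi'_j=|\bar w_j^\star|\Lambda(\operatorname{sgn}(\bar w_j^\star)g_j)$. Then $\Psi_j'\ge\bar g_j\bar w_j^\star$, and (9) gives $\operatorname{avg}\Psi'_j\le2\lambda|w_j^\star|$. There are three cases.

1. If $j\in H$, Lemmas 2 and 6 bound the summand by $\Psi_j(w_j^\star)+|e_j|^2/4+C/n$.
2. If $j\in D(t)\setminus H$, then $j\in\mathcal R$ and $|g_j|\le K\tau$. The summand is at most $\Psi'_j+|e_j|^2/4+C/n$.
3. If $j\notin D(t)\cup H$, then (12), Definition 1 and $\Lambda(\pm\zeta_j)\le\lambda$ give
$$\langle\zeta_j-g_j,w_j\rangle\le\lambda(|u_j|^2+|v_j|^2)+K\tau\le\lambda|w_j|+K\tau.$$
Write $e_j=\tilde w_j^\star+\bar w_j^\star\mathbf 1-w_j$, and use $g_j-\zeta_j=(Ae)_j$ and $|\bar\zeta_j|\le\lambda$. The summand is at most
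$$\tfrac18|(Ae)_j|^2+2V_j+\Psi'_j+\lambda(|w_j^\star|+|w_j|)+K\tau.$$

The terms $|e_j|^2/4$ and $|(Ae)_j|^2/8$ sum to at most $\|e\|^2/2$. Also $\sum_j(|w_j^\star|+|w_j|)\le7\sqrt sB$. Averaging over time, with (11) and (16), gives
$$\bar E\le C\Big(\kappa\lambda\,\#H+\sum_{j\notin H}V_j+\lambda\sqrt sB+\delta^2\bar E\Big).$$
Absorb the last term and use $\kappa\lambda=C_1/(\mu n)$.

*Proof of (c).* Let $U(t)=\#\{j:t_j>t\}$. The hypothesis gives $|\hat w_j-w_j^\star|\le\beta/4$ and
$$\beta^2\ge(C_0/C_1)\log(es)\,\lambda(\kappa+w_{\max}).$$
Before time $t_j$, either all entries of $w_j$ are at least $-K\tau$ or all are at most $K\tau$. In both cases $|w_j-\hat w_j|\ge\beta/2$.

By (9), the clocks of a feature with $t_j\le t$ move by at most $K\tau^3\ell$ after time $t$. Every other clock moves by at most $4\ell$. Hence (15) gives
$$\frac{\beta^2}4U(t')\,h(t'-t)\le\int_t^{t'}\|\hat w-w\|^2\le C\ell(\kappa+w_{\max})U(t)+K\tau\ell. \tag{17}$$
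Take $k=\lfloor\log_2s\rfloor+1$ consecutive intervals inside $[0,T/4]$, each of duration at least $\ell/(8k\lambda)$. On each of them, (17) gives $U(t')\le(U(t)+1)/4$. Since $U$ is a nonnegative integer, it is at least halved on each interval. Thus $U$ vanishes by time $T/4$.

On the window $[T/4,T/2]$, inequality (17) now gives $\int\|\hat w-w\|^2\le K\tau\ell$. Expanding (3) also gives
$$\|z^{t+1}\|^2\le\|z^t\|^2+2h\big(\langle g,w\rangle-\kappa\langle z,Lz\rangle\big)+Kh^2\ell^{2/3}.$$
Summing over the window and applying Cauchy–Schwarz, we obtain
$$\kappa\int\langle z,Lz\rangle\le K\int\|\hat w-w\|+K\ell^{2/3}\le K\sqrt\tau\,\ell.$$
The window has duration at least $\ell/K$, so the mean of $\mathcal E$ on it is at most $K\sqrt\tau$. Since $\mathcal E$ is nonincreasing, $\mathcal E(z^t)\le K\sqrt\tau$ for all $t\in[T/2,T]$. ∎

## A.4 General Case

Unprimed variables still denote the restricted iteration. A direct Gronwall estimate would allow amplification by $e^{K\ell}$, which is too large. The next lemma reduces it to $e^{K\ell^{2/3}}$ by tracking absolute and relative errors together.

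**Lemma 8 (stability).** *Let $z'=(u',v')$ follow (3) on $S$ from the same initialization, with $g'=A(\hat w-w')+p$. Suppose that $\|p^t\|_\infty\le e^{-\ell/2}$ for $t\le t_*\le T$. Then, for $t\le t_*$, each of $\|z'-z\|$, $\|w'-w\|$ and $\|\log(z'/z)\|_\infty$ is at most $e^{-\ell/4}$.*

*Proof.* Put
$$q=g'-g,\qquad Z=\|z'-z\|^2,\qquad\Theta^t=2\int_0^t\|q\|_\infty,\qquad Y=Z+\ell^{-1/3}\Theta^2.$$
We prove by induction that $Y^t\le e^{-2\ell/3}$, starting from $Y^0=0$.

Suppose that this holds up to time $t$. Then $\|q\|_\infty$ and $\Theta$ are at most $1/\ell$ up to that time. Since $W$ is nonnegative, comparing the factors in (3) gives $e^{-\Theta}z\le z'\le e^\Theta z$ entrywise. Together with Lemma 3, this gives the stated conclusions at time $t$.

Fix a column, drop its index, and put $\Delta=u'-u$. We have $\Delta^{t+1}=W((1+hg)\Delta+hqu')$ and $2u'\Delta=u'^2-u^2+\Delta^2$. Therefore
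$$|\Delta^{t+1}|^2-|\Delta|^2\le2h\langle\Delta,g\Delta-\kappa L\Delta\rangle+h\langle q,u'^2-u^2+\Delta^2\rangle+Kh^2\ell^{2/3}(|\Delta|^2+|q|^2).$$
The discrete Picone identity reads
$$\langle\Delta,L\Delta\rangle-\Big\langle\frac{\Delta^2}u,Lu\Big\rangle=\frac1{2m}\sum_{i,k}P_{ik}u_iu_k\Big(\frac{\Delta_i}{u_i}-\frac{\Delta_k}{u_k}\Big)^2\ge0.$$
Since $\|\Delta/u\|_\infty\le2\Theta$, this identity and (7) imply
$$\langle\Delta,g\Delta-\kappa L\Delta\rangle\le\Big\langle\frac{\Delta^2}u,gu-\kappa Lu\Big\rangle\le2\Theta|\Delta|(|\dot u|+K/\ell).$$
The same estimates hold for $v$, with $g$ and $q$ negated.

Summing over both factors and all columns produces the term
$$\langle q,w'-w\rangle=\langle q,A^{-1}(p-q)\rangle\le-\tfrac12\|q\|^2+2\|p\|^2.$$
Consequently,
$$\frac{Z^{t+1}-Z^t}h\le-\tfrac14\|q\|^2+Ke^{-\ell}+\frac K\ell Z+4\Theta\sqrt Z\,(\|\dot z\|+K/\ell).$$
Young's inequality gives $4\Theta\sqrt Z\le2\ell^{1/6}Y$ and
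$$\ell^{-1/3}\,\frac{(\Theta^{t+1})^2-(\Theta^t)^2}h\le\tfrac14\|q\|^2+K\ell^{-1/3}Y.$$
Adding the last two displays, we obtain
$$Y^{t+1}\le\Big(1+hK\big(\ell^{-1/3}+\ell^{1/6}\|\dot z^t\|\big)\Big)Y^t+hKe^{-\ell}.$$
This recursion also holds at all earlier times. By Lemma 3, $\int_0^T\|\dot z\|\le K\ell^{1/2}$. Hence $Y^{t+1}\le K\ell\,e^{-\ell+K\ell^{2/3}}\le e^{-2\ell/3}$. ∎

For $j\notin S$, let $X_{i,j}$ be column $j$ of $X_i$. Define $\gamma_j^t\in\mathbb R^m$ by
$$\gamma_{ij}^t=X_{i,j}^\top(y_i-X_{i,S}w^{t,i})/n.$$
These are the correlations of an irrelevant feature with the residuals of the restricted iteration.

**Lemma 9.** *Outside an additional event of probability at most $1/(2m)$, all columns of all $X_i$ have Euclidean norm at most $K$, and*
$$\int_0^T\max\{\Lambda(\gamma_j),\Lambda(-\gamma_j)\}\le\ell/3\qquad\text{for all }j\notin S.$$

*Proof.* The column bound fails with probability at most $(md)^{-3}$. When it holds, $\|\gamma_j^t\|_\infty\le K$, so irregular times contribute at most $K\tau\ell$.

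Condition on $(X_{i,S},\xi_i)_i$. This fixes the restricted iteration and its regular times, and leaves the columns outside $S$ independent and Gaussian. For each $t$, the entries of $\gamma=\gamma_j^t$ are independent centered Gaussians with variances
$$\nu_i^2\le(8+3\|e^{t,i}\|_2^2)/n.$$
Let $\nu^2=\frac1m\sum_i\nu_i^2$. Proposition 2(a) gives $\operatorname{avg}\nu^2\le11/n$. At regular times, Lemma 7 gives $\nu_i\le\nu_*:=C\sqrt{\chi/n}\,B$. By Lemma 1,
$$\Lambda(\pm\gamma)\le|\bar\gamma|+\frac{2|\gamma|^2}{\kappa\mu}+\|\gamma\|_\infty\mathbb 1\{\|\gamma\|_\infty>\kappa\mu/4\}. \tag{18}$$
For the rest of the proof, set the three terms on the right to zero at irregular times.

As a function of the standardized entries, $|\gamma|$ is $(\nu_*/\sqrt m)$-Lipschitz, and its mean is at most $\nu$. Gaussian concentration and (5) give
$$\|\bar\gamma\|_{L^{4\vartheta}}\le C\nu\sqrt{\vartheta/m},\qquad\big\||\gamma|^2\big\|_{L^{4\vartheta}}\le C\Big(\nu^2+\frac{\nu_*^2\vartheta}m\Big)\le C\Big(\nu^2+\frac1n\Big).$$
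By Minkowski's inequality, the time average of the first two terms of (18) has $L^{4\vartheta}$ norm at most
$$C\Big(\sqrt{\vartheta/N}+\frac1{n\kappa\mu}\Big)\le\frac{C\lambda}{C_1}.$$
For large $C_1$, this average exceeds $\lambda/16$ with probability at most $e^{-4\vartheta}=(md)^{-4}$.

The third term of (18) has expectation at most
$$m\nu_*\exp\Big(-\frac{(\kappa\mu)^2}{32\nu_*^2}\Big)\le\lambda m^2e^{-C_0\vartheta/C}\le\frac\lambda{16}(md)^{-4},$$
where we used (5). Its time average therefore exceeds $\lambda/16$ with probability at most $(md)^{-4}$.

Take a union bound over $j$. The integral in the statement is then at most $hT\lambda/8+K\tau\ell\le\ell/3$. ∎

**Proposition 3.** *On the events of Lemmas 2 and 9, the full iteration $z'$ satisfies the following for $t\le T$. Its columns in $S$ obey the conclusions of Lemma 8. Its other columns satisfy $|u_j'^{\,t}|,|v_j'^{\,t}|\le e^{-\ell/2}$.*

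*Proof.* The second claim holds initially. Suppose that it holds up to time $t$. Since $\log d\le m$, the columns outside $S$ contribute at most $Kde^{-\ell}\le e^{-\ell/2}$ to every entry of $g'$. Lemma 8 therefore applies up to time $t$.

It follows that $g_j'=\gamma_j+O(Ke^{-\ell/4})$ for $j\notin S$ up to time $t$. The integrand in Lemma 9 is nonnegative, so its bound holds on every initial interval. For $t<T$, Lemma 1(c) gives
$$\log|u_j'^{\,t+1}|\le-\ell+\ell/3+K\ell(e^{-\ell/4}+h)\le-\ell/2.$$
The same argument applies to $v_j'$. ∎

## A.5 Proof of Main Results

### A.5.1 Proof of Theorems 1 and 2

The events of Lemmas 2 and 9 hold together with probability at least $1-1/m$. By Proposition 3, the full and restricted predictors then differ by at most $Ke^{-\ell/4}$ in norm at all times $t\le T$. Theorem 1 follows from Proposition 2 after substituting (4) and restoring $\sigma$. For part (c), note that $K\tau^{1/4}=K\ell^{-1/144}\le\ell^{-1/200}/2$.

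On $S$, the gradients, the parameters and the logarithms of the parameters of the two iterations also differ by at most $Ke^{-\ell/4}$. Thus Theorem 2(i) follows from Lemma 4, and (ii) is part of Proposition 3. Statement (iii) follows from Lemma 5 and (ii), because $K\tau\le\ell^{-1/40}/2$. Statement (iv) follows from (6) and (ii). ∎

### A.5.2 Proof of Corollary 1

For $\varepsilon=1/\log(es)$ we have $\chi\le e\log(es)$, so (5) holds. Since $m\ge\vartheta^2$ and $n\le s\vartheta$, we have $\sqrt{s\vartheta/N}\le s/n$. Apply Theorem 1(a) and convexity. ∎

### A.5.3 Proof of Proposition 1

(i) Put $a_j^2=\min\{\omega_j,\sigma^2/n\}$ and consider all arrays with $w_{ij}^\star=\pm a_j$ for $j\in S$. They belong to the stated class because $s\le n$. The laws of two arrays that differ in one sign have Kullback–Leibler divergence $2na_j^2/\sigma^2\le2$.

Assouad's lemma [16] then says that, under uniform signs, any estimator gets each sign wrong with probability bounded below by an absolute constant. A wrong sign at $(i,j)$ costs at least $a_j^2/m$. Summing over $i$ and $j$ proves the claim.

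(ii) An array with identical rows has error at least $\sum_jV_j$. The expectation of this sum is $\sigma^2(1-1/m)$.

For a local estimator, the Gaussian channel bound shows that the mutual information between $w^{\star,i}$ and $(X_i,y_i)$ is at most $\frac n2\log2$. Two possible values of $w^{\star,i}$ in a ball of radius $\sigma/4$ share at least $s/2$ support elements. Every such ball therefore has prior mass at most
$$p_0=2^s(s/d)^{s/2}=(4s/d)^{s/2}.$$
The distance-based Fano inequality [5] bounds the probability of estimating within $\sigma/4$ by
$$\frac{\frac n2\log2+\log2}{\log(1/p_0)}\le\frac12.$$
Hence every agent has expected squared error at least $\sigma^2/32$. ∎
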